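\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Unhalved Primal Stepsizes in\\ Linearly Extrapolated Primal-Dual Coordinate Methods}
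\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Yan proved that four deterministic primal-dual methods for the convex problem
\[
    \min_x f(x)+g(x)+h(Ax)
\]
keep their $O(1/K)$ ergodic gap rates on the unhalved range $\tau<2/L$. We determine how much of this survives when $g$ is separable and each iteration updates one of $n$ uniformly sampled blocks. In terms of blockwise constants, let $\alpha=\max_i\tau_iL_i/2\in(0,1)$ and $\beta=\max_i n\tau_i\eta\|A_i\|^2$. The dual step may use any fixed, absolutely summable affine combination of past primal iterates. If $n\ge15$ and $\alpha+(1-14/n)\sqrt\beta>1$, then for every such rule there is a convex quadratic program on which the expected ergodic gap grows exponentially along a subsequence. If $\alpha+\sqrt\beta\le1$, a one-step extrapolation gives an $O(1/K)$ expected gap at each test pair whenever a saddle point exists. Thus the best product bound in this class is $(1-\alpha)^2$, up to a factor $1+O(1/n)$. For the standard extrapolation and every $n\ge2$, we also prove that a sufficiently small dual stepsize guarantees the rate exactly when $\max_i\tau_iL_i<(2n+4)/(2n+1)$.
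\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $f$ be smooth and convex, let $g$ and $h$ be proper, closed, and convex, and let $A$ be linear. This paper concerns the problem
\begin{equation}\label{eq:problem}
    \min_x\ f(x)+g(x)+h(Ax)
\end{equation}
and the associated saddle problem
\begin{equation}\label{eq:saddle}
    \min_x\max_s\ \calL(x,s):=f(x)+g(x)+\ip{Ax}{s}-h^*(s).
\end{equation}
Splitting methods such as Condat--V\~u~\cite{Condat,Vu} solve \eqref{eq:saddle} with a primal stepsize $\tau$ and a dual stepsize $\eta$. When $x$ has $n$ blocks, coordinate versions of these methods update one random block at a time~\cite{AFC,CERS,FB,GXZ}. Much of their appeal is that the stepsize $\tau_i$ of block $i$ can depend on the block Lipschitz constant $L_i$ of $\nabla f$ and on the block column $A_i$. The constant $L_i$ may be $n$ times smaller than the global constant $L$.

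The stepsize conditions of both families can be expressed through
\begin{equation}\label{eq:alphabeta}
    \alpha:=\max_i\frac{\tau_iL_i}{2},
    \qquad
    \beta:=\max_i\, n\tau_i\eta\norm{A_i}^2 .
\end{equation}
For $n=1$, the classical ergodic analysis of Condat--V\~u needs $2\alpha+\beta\le1$~\cite{CP}, which halves the primal range. Dai and Yan~\cite{DaiYan} removed this loss. They obtained $O(1/K)$ gap rates for Condat--V\~u when $\alpha+\beta<1$, and for PD3O, AFBA/PDDY, and PAPC on regions that contain the square $\alpha<1$, $\beta<1$.

For $n\ge2$, the halved condition is still the standard one. Fercoq and Bianchi~\cite{FB} require $\tau_i<1/L_i$ and suggest that larger steps may be possible. For uniform sampling and dense $A$, the PURE-CD method of Alacaoglu, Fercoq, and Cevher~\cite{AFC} requires $2\alpha+\beta<1$, block by block. Analyses through averaged operators~\cite{CombettesPesquet} keep the factor two, but they use the global constant $L$. On the other hand, coordinate descent without the term $h(Ax)$ is a descent method whenever $\tau_i<2/L_i$. It is therefore natural to ask whether the results of \cite{DaiYan} extend to blockwise constants, perhaps after redesigning the dual step. We show that no linear extrapolation of the primal iterates recovers their regions for large $n$, and we identify the region that can be recovered:
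\begin{equation}\label{eq:frontier}
    \alpha+\sqrt\beta\le1 .
\end{equation}

The obstruction is sampling noise. On a circulant quadratic program, every Fourier mode receives noise from the other modes and returns a share of it. The expected gap diverges when these shares add up to more than one. The smooth term contributes exactly $\alpha$. The share of a constraint mode depends on its eigenvalue and on the extrapolation rule, and a rule can be tuned to favor a particular eigenvalue. However, when the eigenvalues are averaged over the Marchenko--Pastur law, every rule has a total share of at least about $\sqrt\beta$. One-step extrapolation is extremal in the underlying inequality.

The paper makes three contributions. All rates are for the expected gap at a fixed test pair, with uniform independent sampling, separable $g$, and $0<\alpha<1$, and they assume that a saddle point exists.
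\begin{enumerate}
    \item We prove a lower bound for all time-invariant linear extrapolation rules with absolutely summable weights. The weights may depend on $n$, $\alpha$, and $\beta$. For $n\ge15$, each rule fails on some quadratic program if $\alpha+(1-14/n)\sqrt\beta>1$.

    \item We show that \eqref{eq:frontier} is attained for all $n\ge2$ by multiplying the standard extrapolation weight by $1/(1-\alpha)$. The primal stepsize can thus be unhalved, but for $n\ge15$ the product must then shrink like $(1-\alpha)^2$.

    \item For each $n\ge2$ and each one-step extrapolation weight $\theta n$ with $\theta\ge1$, we find the exact primal limit for small dual stepsizes. It is $\alpha<1-(n-1)/(2\theta n+1)$. For the standard choice $\theta=1$, the limits on $\tau_iL_i$ are $8/5$, $10/7$, $4/3,\dots$ for $n=2,3,4,\dots$
\end{enumerate}

Several ingredients come from earlier work. The one-step inequality behind the second item is an adaptation of \cite[Lemma 1]{AFC}, where the ratio of sampling probabilities $p_i/\min_jp_j$ plays the role of $\theta$. The third item follows the residual-to-gap principle of \cite{DaiYan}, and its summability proof uses filtered convexity inequalities in the spirit of Zames and Falb~\cite{ZF}. The divergence criterion is a mean-square small-gain argument of the kind used in \cite{BamiehFilo,Elia}. Treating a range of gains by conformal mapping goes back to Tannenbaum~\cite{Tannenbaum}, and Marchenko--Pastur averages appear in the average-case analysis of momentum methods~\cite{PS}. We know of no published lower bound for this class of rules, or of a published exact limit of the kind in the third item.

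Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:abstract} proves the Marchenko--Pastur inequality. Section~\ref{sec:algorithms} defines the methods and states the two main theorems. The gap rates are verified in Section~\ref{sec:verification}, the counterexamples are built in Section~\ref{sec:counterexamples}, and Section~\ref{sec:conclusion} discusses what is left open.

\section{Problem setup and notation}\label{sec:setup}

All spaces are Euclidean. We write $x=(x_1,\dots,x_n)$ with $n\ge2$, denote by $U_i$ the embedding of block $i$, and set $A_i:=AU_i$. The numbers $\alpha$ and $\beta$ are given by \eqref{eq:alphabeta}.

\begin{assumption}\label{ass:standing}
The function $f$ is convex and differentiable, and for some $L_1,\dots,L_n>0$,
\[
    f(x+U_iv)\le f(x)+\ip{\nabla_if(x)}{v}+\frac{L_i}{2}\norm{v}^2
    \qquad\text{for all }x,v,i.
\]
Moreover, $g(x)=\sum_ig_i(x_i)$, the functions $g_i$ and $h$ are proper, closed, and convex, and $\calL$ has a saddle point $(x^\star,s^\star)$. The initial point is deterministic, with $x^0\in\dom g$.
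\end{assumption}

The indices $i_0,i_1,\dots$ are independent and uniform on $\{1,\dots,n\}$, and $\E_k$ is the expectation given $i_0,\dots,i_{k-1}$. For a test pair $(x,s)\in\dom g\times\dom h^*$, the expected ergodic gap is
\[
    \calG_K(x,s):=\E\bigl[\calL(\bar x^K,s)-\calL(x,\bar s^K)\bigr],
    \qquad
    \bar x^K:=\frac1K\sum_{k=1}^Kx^k,\quad \bar s^K:=\frac1K\sum_{k=1}^Ks^k .
\]

In the variables $x_i/\sqrt{\tau_i}$ and $s/\sqrt\eta$, all stepsizes of the methods below equal one, while $\alpha$, $\beta$, and the gap are unchanged. The proofs use this normalization, in which
\begin{equation}\label{eq:normalized}
    f(x+U_iv)\le f(x)+\ip{\nabla_if(x)}{v}+\alpha\norm v^2,
    \qquad
    \norm{A_i}^2\le\frac\beta n,
    \qquad
    \norm A^2\le\beta .
\end{equation}

An \emph{extrapolation rule} is a real sequence $c=(c_l)_{l\ge0}$ with $\sum_l|c_l|<\infty$ and $\sum_lc_l=1$. We write $c(z):=\sum_lc_lz^l$. For a formal power series $S$, let $\norm S^2\in[0,\infty]$ be the sum of the squares of its coefficients.

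\section{Abstract noise-amplification theorem}\label{sec:abstract}

Fix an extrapolation rule $c$. For $\lambda\ge0$, define
\begin{equation}\label{eq:S}
    S_\lambda(z):=\left(1+\lambda\,\frac{z\,c(z)}{(1-z)^2}\right)^{-1},
    \qquad
    \Gamma(\lambda):=1-\norm{S_\lambda}^{-2}\in[0,1].
\end{equation}
Section~\ref{sec:counterexamples} identifies $\Gamma(\lambda)$ as the noise share of a constraint mode. The next theorem bounds the average amplification from below, independently of $c$. Let
\[
    d\mu(m):=\frac1{2\pi}\sqrt{\frac{4-m}{m}}\,dm,\qquad 0<m<4,
\]
be the Marchenko--Pastur law. Its moments are the Catalan numbers; in particular, its mean is one.

\begin{theorem}[Average amplification]\label{thm:abstract}
Let $\rho>0$, and suppose that $\norm{S_{\rho m}}<\infty$ for every $m\in[0,4]$. Then $\rho\le1$ and
\begin{equation}\label{eq:abstract}
    \int\norm{S_{\rho m}}^2\,d\mu(m)\ge\frac1{1-\sqrt\rho},
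\end{equation}
where $1/0=\infty$.
\end{theorem}

\begin{proof}
Let $G\in\mathbb C\setminus(-\infty,-1/4]$, and let $Z:=\sqrt{1+4G}$ be the root with positive real part. The generating function of the Catalan numbers and analytic continuation give
\[
    \int\frac{G\,d\mu(m)}{1+mG}=\frac{2G}{1+Z}=\frac{Z-1}2 .
\]
Subtract the complex conjugate of this identity and divide by $G-\bar G=(Z^2-\bar Z^2)/4$. This yields
\begin{equation}\label{eq:mp-identity}
    \int\frac{d\mu(m)}{|1+mG|^2}=\frac1{\re Z}
\end{equation}
for nonreal $G$, and for real $G>-1/4$ by continuity.

Now take $G(z):=\rho zc(z)/(1-z)^2$. Each series $S_{\rho m}$ converges in the open unit disk, where $S_{\rho m}(1+mG)=1$. Hence $1+mG$ has no zero in the disk for any $m\in[0,4]$, so $G$ omits $(-\infty,-1/4]$. Therefore $Z(z):=\sqrt{1+4G(z)}$ is analytic in the disk, and
\[
    \re Z>0,\qquad Z(0)=1,\qquad \lim_{t\uparrow1}(1-t)Z(t)=2\sqrt\rho .
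\]
The last equality uses $c(1)=1$.

We apply two classical facts \cite[Chapter 1]{Duren}. By the Herglotz theorem,
\[
    Z(z)=\int\frac{\omega+z}{\omega-z}\,d\xi(\omega)
\]
for a probability measure $\xi$ on the unit circle. By Fatou's theorem, $\re Z(t\omega)\to\xi'(\omega)$ almost everywhere as $t\uparrow1$. Here $\xi'$ is the density of the absolutely continuous part of $\xi$ with respect to normalized arc length $d\omega$.

Dominated convergence gives $(1-t)Z(t)\to2\xi(\{1\})$. Thus $\xi$ has an atom of mass $\sqrt\rho$ at $1$. It follows that $\rho\le1$ and $\int\xi'\,d\omega\le1-\sqrt\rho$. For $t<1$, Parseval's identity and \eqref{eq:mp-identity} give
\[
    \int\norm{S_{\rho m}}^2d\mu(m)
    \ge\iint|S_{\rho m}(t\omega)|^2\,d\omega\,d\mu(m)
    =\int\frac{d\omega}{\re Z(t\omega)} .
\]
Let $t\uparrow1$. By Fatou's lemma and Jensen's inequality, the left-hand side is at least $\int d\omega/\xi'\ge1/(1-\sqrt\rho)$.
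\end{proof}

\begin{remark}
For $\rho<1$, equality holds in \eqref{eq:abstract} for $c(z)=1+(\rho^{-1/2}-1)(1-z)$. Indeed, in that case $Z(z)=1-\sqrt\rho+\sqrt\rho\,(1+z)/(1-z)$, so $\re Z\ge1-\sqrt\rho$. This rule is a one-step extrapolation, so longer memory cannot lower the average.
\end{remark}

\section{Algorithms and main theorems}\label{sec:algorithms}

The methods share one primal step and differ in the point at which the dual step is taken.

\paragraph{General linear extrapolation.}
Given a rule $c$, and with $x^k:=x^0$ for $k<0$, the iteration is
\begin{align}
    x_i^{k+1}&=
    \begin{cases}
        \prox_{\tau_ig_i}\bigl(x_i^k-\tau_i\nabla_if(x^k)-\tau_iA_i^\top s^k\bigr),& i=i_k,\\
        x_i^k,& i\ne i_k,
    \end{cases}\label{eq:primal}\\
    s^{k+1}&=\prox_{\eta h^*}\Bigl(s^k+\eta A\sum_{l\ge0}c_l\,x^{k+1-l}\Bigr).\label{eq:dual}
\end{align}

\paragraph{Coordinate Condat--V\~u.}
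The rule $c(z)=1+\theta n(1-z)$ gives
\begin{equation}\label{eq:cv}
    s^{k+1}=\prox_{\eta h^*}\Bigl(s^k+\eta A\bigl(x^{k+1}+\theta n(x^{k+1}-x^k)\bigr)\Bigr).
\end{equation}
The standard choice is $\theta=1$. For one block, it is the Condat--V\~u method. For a matrix without zero entries, it is PURE-CD~\cite{AFC} with uniform sampling and a scalar dual stepsize. For $f=0$, it is stochastic PDHG~\cite{CERS} with the primal and dual roles exchanged.

\paragraph{Multiplier methods.}
For a constraint $Ax=b$, the update \eqref{eq:dual} is a linear filter of the residuals $Ax^k-b$. It then also covers linearized augmented Lagrangian steps as in \cite{GXZ}, as well as dual momentum. The method of \cite{FB}, for separable $g$ and a matrix without zero entries, is \eqref{eq:cv} with $\theta=2-1/n$ and with $\eta$ equal to its dual stepsize divided by $n$. The normalization $\sum_lc_l=1$ gives $\eta$ the same meaning for every rule: if $Ax^0=b$ and $K(A\bar x^K-b)$ converges, then summing \eqref{eq:dual} shows that its limit is $(\lim_ks^k-s^0)/\eta$.

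\medskip
We say that a method \emph{has the gap rate at} $(\alpha,\beta)$ if, whenever Assumption~\ref{ass:standing} holds with these values, each test pair has a finite constant $C(x,s)$ such that
\[
    \calG_K(x,s)\le\frac{C(x,s)}K,\qquad K\ge1 .
\]
We say that it \emph{diverges at} $(\alpha,\beta)$ if there are a problem with these values and an initial point such that
\[
    \limsup_{K\to\infty}\,\calG_K(x^\star,s^\star)^{1/K}>1,
\]
where the problem has $n$ scalar blocks, a convex quadratic $f$, $g=0$, and $h=\iota_{\{0\}}$.

\begin{theorem}[Stepsize trade-off]\label{thm:frontier}
Let $0<\alpha<1$ and $\beta>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
    \item If $n\ge2$ and $\alpha+\sqrt\beta\le1$, then coordinate Condat--V\~u with $\theta=1/(1-\alpha)$ has the gap rate at $(\alpha,\beta)$.
    \item If $n\ge15$ and $\alpha+(1-14/n)\sqrt\beta>1$, then \eqref{eq:primal}--\eqref{eq:dual} diverges at $(\alpha,\beta)$ for every extrapolation rule $c$.
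\end{enumerate}
\end{theorem}

For example, $(\alpha,\beta)=(0.9,0.04)$ lies inside all four regions of \cite{DaiYan}. With $29$ or more blocks, every rule diverges there.

\begin{theorem}[Exact primal limit]\label{thm:exact}
Let $n\ge2$, $\theta\ge1$, $0<\alpha<1$, and $\beta>0$, and set
\[
    \alpha_n(\theta):=1-\frac{n-1}{2\theta n+1}.
\]
Then coordinate Condat--V\~u
\begin{enumerate}[label=\textup{(\roman*)}]
    \item has the gap rate at $(\alpha,\beta)$ if $\alpha+\theta\beta/2\le1-1/(2\theta)$;
    \item has the gap rate at $(\alpha,\beta)$ if $\alpha<\alpha_n(\theta)$ and $\beta\le\beta_0$, where $\beta_0>0$ depends only on $n$, $\theta$, and $\alpha$;
    \item diverges at $(\alpha,\beta)$ if $\alpha+\theta\beta/2>\alpha_n(\theta)$.
\end{enumerate}
\end{theorem}

By (ii) and (iii), some $\beta>0$ is admissible if and only if $\alpha<\alpha_n(\theta)$. Since $\alpha_n(\theta)\to1-1/(2\theta)$, the region in (i) is exactly the one that is admissible for all $n$ at once. Table~\ref{tab:conditions} collects the conditions.

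\begin{table}[h]
\centering
\caption{Stepsize regions for $n$ blocks, with $\alpha$ and $\beta$ as in \eqref{eq:alphabeta}. The condition $2\alpha+\beta<1$ for $\theta=1$ is due to \cite{AFC}.}
\label{tab:conditions}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
\toprule
Extrapolation & Gap rate & Divergence\\
\hline
$\theta=1$ & $2\alpha+\beta\le1$ & $2\alpha+\beta>\frac{2n+4}{2n+1}$\\
$\theta\ge1$ & $\alpha+\frac{\theta\beta}2+\frac1{2\theta}\le1$ & $\alpha+\frac{\theta\beta}2+\frac{n-1}{2\theta n+1}>1$\\
$\theta\ge1$, small $\beta$ & $\alpha<\alpha_n(\theta)$ & $\alpha\ge\alpha_n(\theta)$\\
Best rule $c$ & $\alpha+\sqrt\beta\le1$ & $\alpha+(1-\frac{14}n)\sqrt\beta>1,\ n\ge15$\\
\bottomrule
\end{tabular}
\end{table}

\section{Verification of the gap rates}\label{sec:verification}

Here we prove Theorem~\ref{thm:frontier}(i) and Theorem~\ref{thm:exact}(i)--(ii). The method is \eqref{eq:primal} and \eqref{eq:cv}, with $\theta\ge1$ and unit stepsizes. Let $F:=f+g$, and define
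\begin{gather*}
    \gamma^k:=\nabla f(x^k),\qquad w^k:=A^\top s^k,\qquad
    \hat x^k:=\prox_g(x^k-\gamma^k-w^k),\\
    p^k:=\hat x^k-x^k,\qquad d^k:=x^{k+1}-x^k,\qquad e^k:=s^{k+1}-s^k .
\end{gather*}
The step $d^k$ keeps block $i_k$ of the full step $p^k$. Hence
\begin{equation}\label{eq:moments}
    n\E_kd^k=p^k,\qquad n\E_k\|d^k\|^2=\|p^k\|^2,\qquad n^2\E_k\|Ad^k\|^2\le\beta\|p^k\|^2 .
\end{equation}
For a sequence $a_k$, write $\Delta a_k:=\E_ka_{k+1}-a_k$. Every expectation below is a finite sum of finite terms.

\subsection{One-step gap inequality}

The two proximal maps provide the subgradients
\[
    q_g^k:=-p^k-\gamma^k-w^k\in\partial g(\hat x^k),
    \qquad
    q_h^{k+1}:=A(x^{k+1}+\theta nd^k)-e^k\in\partial h^*(s^{k+1}).
\]
Define
\begin{align*}
    \varphi_k&:=n\E_k\bigl[f(x^{k+1})-f(x^k)-\langle\gamma^k,d^k\rangle\bigr]\in\bigl[0,\alpha\|p^k\|^2\bigr],\\
    \psi_k&:=g(x^k)-g(\hat x^k)+\langle q_g^k,p^k\rangle\ge0,\\
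    y_k&:=\|p^k\|^2-\varphi_k+\psi_k\ge(1-\alpha)\|p^k\|^2 .
\end{align*}
Separability gives $n\Delta g(x^k)=g(\hat x^k)-g(x^k)$. Therefore
\begin{equation}\label{eq:energy}
    n\Delta f(x^k)=\langle\gamma^k,p^k\rangle+\varphi_k,
    \qquad
    n\Delta F(x^k)=-y_k-\langle w^k,p^k\rangle .
\end{equation}

Fix a test pair $(x,s)$, and set $\tilde x^k:=x^k-x$, $\tilde s^k:=s^k-s$, and
\begin{gather*}
    P_k:=\calL(x^k,s)-\calL(x,s),\qquad
    b_k:=f(x)-f(x^k)+\langle\gamma^k,\tilde x^k\rangle\ge0,\\
    D_k:=\frac n2\|\tilde x^k\|^2+\frac12\|\tilde s^k\|^2-\langle\tilde s^k,A\tilde x^k\rangle .
\end{gather*}
The subgradient inequalities for $g$ and $h^*$, together with \eqref{eq:energy}, give
\begin{align*}
    P_k+n\Delta P_k+b_k&\le\varphi_k-\langle p^k+A^\top\tilde s^k,\tilde x^k+p^k\rangle,\\
    \calL(x,s)-\calL(x,s^{k+1})&\le\langle A(\tilde x^{k+1}+\theta nd^k)-e^k,\tilde s^{k+1}\rangle,\\
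    n\Delta P_k&=-y_k-\langle\tilde s^k,Ap^k\rangle .
\end{align*}
Add the first line, the conditional expectation of the second, and $\theta-1$ times the third. The terms $\langle\tilde s^k,Ap^k\rangle$ cancel. Using
\[
    \langle p^k,\tilde x^k+p^k\rangle=\frac n2\Delta\|\tilde x^k\|^2+\frac12\|p^k\|^2,
    \qquad
    \E_k\langle e^k,\tilde s^{k+1}\rangle=\frac12\Delta\|\tilde s^k\|^2+\frac12\E_k\|e^k\|^2,
\]
we obtain
\begin{equation}\label{eq:one-step}
    P_k+b_k+\E_k\bigl[\calL(x,s)-\calL(x,s^{k+1})\bigr]+\Delta(D_k+\theta nP_k)\le R_k,
\end{equation}
where the residual
\[
    R_k:=\varphi_k-\frac12\|p^k\|^2-(\theta-1)y_k-\frac12\E_k\|e^k\|^2+\theta n\E_k\langle e^k,Ad^k\rangle
\]
does not depend on the test pair. With $V_k:=D_k+(\theta n-1)P_k$, inequality \eqref{eq:one-step} implies
\[
    \E_k\bigl[\calL(x^{k+1},s)-\calL(x,s^{k+1})\bigr]\le V_k-\E_kV_{k+1}+R_k .
\]

Suppose that $\beta\le1$. Then $D_k\ge\frac{n-1}2\|\tilde x^k\|^2$. Since $\calL(\cdot,s)$ has an affine minorant, there is a finite constant $B(x,s)$ such that $V_k\ge-B(x,s)$ for all $k$. Summation and Jensen's inequality give
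\begin{equation}\label{eq:transfer}
    \calG_K(x,s)\le\frac1K\Bigl(V_0+B(x,s)+\sum_{k=0}^{K-1}\E R_k\Bigr).
\end{equation}
It remains to bound the residual sum.

\subsection{Nonpositive residuals}

By Young's inequality and \eqref{eq:moments},
\begin{equation}\label{eq:residual}
\begin{aligned}
    R_k&\le\Bigl(\alpha-\frac12-(\theta-1)(1-\alpha)+\frac{\theta^2\beta}2\Bigr)\|p^k\|^2\\
    &=\theta\Bigl(\alpha+\frac{\theta\beta}2+\frac1{2\theta}-1\Bigr)\|p^k\|^2 .
\end{aligned}
\end{equation}
Under the condition of Theorem~\ref{thm:exact}(i), we have $R_k\le0$ and $\sqrt\beta\le\theta\beta/2+1/(2\theta)\le1$. Thus \eqref{eq:transfer} proves that part. For $\theta=1/(1-\alpha)$, the condition reads $\beta\le(1-\alpha)^2$, which proves Theorem~\ref{thm:frontier}(i).

\subsection{Summable residuals up to the exact limit}

Assume now that $\alpha<\alpha_n(\theta)$ and $\beta\le1$. By \eqref{eq:transfer} and \eqref{eq:residual}, it suffices to show that $\sum_k\E\|p^k\|^2<\infty$ when $\beta$ is small. Only the upper bounds \eqref{eq:normalized} are used, and $\alpha_n(\theta)>1/2$, so we may assume $\alpha\ge1/2$.

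Move a saddle point to the origin, and subtract from $f$, $g$, and $h^*$ their affine minorants at that point with slopes $\nabla f(x^\star)$, $-\nabla f(x^\star)-A^\top s^\star$, and $Ax^\star$. The iteration keeps its form, and $p^k$ is unchanged. The three functions are now nonnegative and vanish at zero.

Fix $K\ge1$. For random sequences, set $\ip{a}{a'}_K:=\sum_{k<K}\E\langle a^k,a'^k\rangle$ and $\norm a_K^2:=\ip aa_K$. Define
\[
    X:=\norm p_K^2,\qquad T:=\norm e_K^2,\qquad H:=\sum_{k<K}\E h^*(s^{k+1}),
\]
and let $\Phi$, $\Psi$, $Y$ be the sums over $k<K$ of $\E\varphi_k$, $\E\psi_k$, $\E y_k$. Then $0\le\Phi\le\alpha X$ and $Y=X-\Phi+\Psi$. The letter $C$ denotes finite constants independent of $K$. We derive three estimates and then combine them.

\subsubsection{Descent at the saddle point}

Take $(x,s)=(0,0)$ in \eqref{eq:one-step}, so that $P_k=F(x^k)$. A nonnegative function that satisfies the first inequality in \eqref{eq:normalized} is, at each point, at least the squared norm of any block gradient divided by $4\alpha$. Apply this fact to $f$ at $x^k$, and to $u\mapsto f(u)-f(x^k)-\langle\gamma^k,u-x^k\rangle$ at $0$. Averaging over the blocks gives
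\[
    P_k+b_k\ge f(x^k)+b_k\ge\frac{\|\gamma^k\|^2}{2\alpha n}.
\]
Summing \eqref{eq:one-step} and using \eqref{eq:moments} with the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:I}
    \E\bigl[D_K+\theta nF(x^K)\bigr]+H+\frac{\norm\gamma_K^2}{2\alpha n}
    \le C+\Phi-\frac X2-(\theta-1)Y-\frac T2+\theta\sqrt{\beta XT}.
\end{equation}

\subsubsection{A lower bound for the dual increments}

By \eqref{eq:energy},
\[
    n\Delta\bigl(F(x^k)+\langle s^k,Ax^k\rangle\bigr)=-y_k+n\E_k\langle e^k,Ax^{k+1}\rangle .
\]
For $k\ge1$, we have
\[
    Ax^{k+1}=q_h^k+e^{k-1}+A(d^k-\theta nd^{k-1}),
    \qquad
    \langle q_h^k,e^k\rangle\le h^*(s^{k+1})-h^*(s^k)\le h^*(s^{k+1}).
\]
Sum over $k$, absorb the term $k=0$ into $C$, and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:II}
    Y+n\E\bigl[F(x^K)+\langle s^K,Ax^K\rangle\bigr]\le C+nH+nT+(1+\theta n)\sqrt{\beta XT}.
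\end{equation}

\subsubsection{A lower bound for the gradients}

Let $0<\delta\le1/2$ and $\varepsilon:=\delta^2/n$. We claim that
\begin{equation}\label{eq:III}
    \Phi\le C+(1+\delta)\norm\gamma_K^2+2n\E F(x^K)+3\delta X+\varepsilon^{-1}\sqrt{\beta XT}.
\end{equation}
Define the moving average $\Lambda$ by
\[
    (\Lambda a)^0:=0,\qquad(\Lambda a)^{k+1}:=(1-\varepsilon)(\Lambda a)^k+\varepsilon a^k .
\]
It satisfies $\norm{\Lambda a}_K\le\norm a_K$. Put $v:=\Lambda p$. We bound each term on the right of
\begin{equation}\label{eq:square}
    \norm{\gamma+p}_K^2\ge2\ip{\gamma+p}v_K-\norm v_K^2
    =2\ip\gamma v_K+\ip{p-v}v_K+\ip pv_K .
\end{equation}

\emph{First term.} Let $\nu^k:=nd^k-p^k$, so that $v=n\Lambda d-\Lambda\nu$. The $\nu^k$ are martingale differences with $\E\|\nu^k\|^2\le n\E\|p^k\|^2$. Hence
\[
    \norm{\Lambda\nu}_K^2\le\frac{\varepsilon}{2-\varepsilon}\,nX\le\delta^2X .
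\]
Also $(\Lambda d)^k=\varepsilon(x^k-\check x^k)$, where $\check x^0:=x^0$ and $\check x^{k+1}:=(1-\varepsilon)\check x^k+\varepsilon x^k$. By convexity,
\[
    \langle\gamma^k,(\Lambda d)^k\rangle\ge\varepsilon\bigl(f(x^k)-f(\check x^k)\bigr)\ge f(\check x^{k+1})-f(\check x^k).
\]
Since $f\ge0$, it follows that
\begin{equation}\label{eq:term1}
    2\ip\gamma v_K\ge-C-\delta\norm\gamma_K^2-\delta X .
\end{equation}

\emph{Second term.} Summing $\|v^{k+1}\|^2-\|v^k\|^2=2\varepsilon\langle p^k-v^k,v^k\rangle+\varepsilon^2\|p^k-v^k\|^2$ gives
\begin{equation}\label{eq:term2}
    \ip{p-v}v_K\ge-\frac\varepsilon2\norm{p-v}_K^2\ge-2\varepsilon X .
\end{equation}

\emph{Third term.} Put $a:=\Lambda(\gamma+q_g)$, so that $v=-w+(w-\Lambda w)-a$. By \eqref{eq:energy},
\[
    -\ip pw_K=Y+n\E F(x^K)-nF(x^0).
\]
Next, $(w-\Lambda w)^k=(1-\varepsilon)^kw^0+\varepsilon^{-1}(\Lambda A^\top e)^k$, and so
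\[
    \ip p{w-\Lambda w}_K\ge-C\sqrt X-\varepsilon^{-1}\sqrt{\beta XT}.
\]
To treat $a$, consider the affine minorants of $F$ given by
\[
    \ell_k(u):=f(x^k)+\langle\gamma^k,u-x^k\rangle+g(\hat x^k)+\langle q_g^k,u-\hat x^k\rangle .
\]
Set $M_0:=0$ and $M_{k+1}:=(1-\varepsilon)M_k+\varepsilon\ell_k$. Then $M_k\le F$, and $M_k$ is affine with slope $a^k$. Thus
\begin{align*}
    M_{k+1}(x^{k+1})-M_k(x^k)
    &=\langle a^k,d^k\rangle+\varepsilon(\ell_k-M_k)(x^{k+1})\\
    &\ge\langle a^k,d^k\rangle-\varepsilon(F-\ell_k)(x^{k+1}).
\end{align*}
By separability, $n\E_k(F-\ell_k)(x^{k+1})=\varphi_k+(n-1)\psi_k$. Since $a^k$ does not depend on $i_k$, summation gives
\[
    \ip pa_K\le n\E F(x^K)+\varepsilon(\Phi+n\Psi).
\]
We combine the three bounds and use $Y=X-\Phi+\Psi$, $\varepsilon n\le1$, and $\Phi\le X$:
\begin{equation}\label{eq:term3}
    \ip pv_K\ge X-\Phi-\varepsilon X-C(1+\sqrt X)-\varepsilon^{-1}\sqrt{\beta XT}.
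\end{equation}

Finally, the first identity in \eqref{eq:energy} and $0\le f\le F$ imply
\[
    \norm{\gamma+p}_K^2\le\norm\gamma_K^2+X-2\Phi+2n\E F(x^K).
\]
Insert this and \eqref{eq:term1}--\eqref{eq:term3} into \eqref{eq:square}. Since $3\varepsilon\le\delta$ and $C\sqrt X\le\delta X+C^2/(4\delta)$, we obtain \eqref{eq:III}.

\subsubsection{Residual summability}

Add \eqref{eq:I}, \eqref{eq:II}, and \eqref{eq:III} with weights $2n$, $1-\delta$, and $(1-\delta)/\alpha$, and collect the terms on the left. The coefficients of $H$ and $\norm\gamma_K^2$ are nonnegative. So is the coefficient of $\E F(x^K)$, because $2\theta n^2\ge4n\ge2n/\alpha$. The remaining terminal terms are
\[
    n\E\bigl[n\|x^K\|^2+\|s^K\|^2-(1+\delta)\langle s^K,Ax^K\rangle\bigr]\ge0 .
\]
Dropping all of these leaves
\begin{equation}\label{eq:combined}
    \delta nT+nX-2n\Phi+\bigl(2n(\theta-1)+1-\delta\bigr)Y+\frac{1-\delta}\alpha\Phi
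    \le C+6\delta X+\kappa\sqrt{\beta XT},
\end{equation}
where $\kappa:=1+3\theta n+2/\varepsilon$. Since $Y\ge X-\Phi$ and $0\le\Phi\le\alpha X$, the left-hand side is at least
\[
    \delta nT+\Bigl[(2\theta n+1)(X-\Phi)-nX+\frac\Phi\alpha\Bigr]-2\delta X .
\]
The bracket decreases in $\Phi$, because $1/\alpha\le2$. At $\Phi=\alpha X$ it equals $\sigma X$, where
\[
    \boxed{\sigma:=(2\theta n+1)(1-\alpha)-(n-1)}.
\]
The assumption $\alpha<\alpha_n(\theta)$ says precisely that $\sigma>0$. Choose
\[
    \delta:=\min\Bigl\{\frac12,\frac\sigma{16}\Bigr\},
    \qquad
    \beta_0:=\min\Bigl\{1,\frac{\delta n\sigma}{2\kappa^2}\Bigr\}.
\]
For $\beta\le\beta_0$, inequality \eqref{eq:combined} gives
\[
    \delta nT+\frac\sigma2X\le C+\kappa\sqrt{\beta XT}\le C+\frac12\Bigl(\delta nT+\frac\sigma2X\Bigr).
\]
Hence $X$ is bounded uniformly in $K$, and Theorem~\ref{thm:exact}(ii) follows.

\section{Counterexamples to larger stepsize regions}\label{sec:counterexamples}

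All counterexamples come from one family with scalar blocks and unit stepsizes. Choose numbers
\begin{equation}\label{eq:spectrum}
    a_0=0,\qquad a_j=a_{n-j}\ge0\quad(1\le j\le n-1),\qquad\sum_ja_j=\beta .
\end{equation}
Let $v_0,\dots,v_{n-1}$ be the orthonormal Fourier basis of $\mathbb C^n$, with $v_0=\one/\sqrt n$. Let $A$ be the circulant matrix with $Av_j=\sqrt{a_j}\,v_j$. It is real and symmetric, and each of its columns has squared norm $\beta/n$. Consider
\begin{equation}\label{eq:example}
    \min_{x\in\R^n}\ \alpha(\one^\top x)^2\quad\text{subject to}\quad Ax=0 .
\end{equation}
Here $g=0$, $h^*=0$, and $L_i=2\alpha$, so the parameters \eqref{eq:alphabeta} are exactly $\alpha$ and $\beta$. The origin is a saddle point. We start from $x^0=0$ and any $s^0$ with $As^0\ne0$.

\subsection{A divergence criterion}

\begin{lemma}\label{lem:criterion}
Let $0<\alpha<1$, let $c$ be an extrapolation rule, and define $\Gamma$ by \eqref{eq:S}. If
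\begin{equation}\label{eq:criterion}
    \alpha+\sum_{j=1}^{n-1}\Gamma(a_j/n)>1,
\end{equation}
then the iteration \eqref{eq:primal}--\eqref{eq:dual} on \eqref{eq:example} satisfies $\limsup_K\calG_K(0,0)^{1/K}>1$.
\end{lemma}

\begin{proof}
As before, let $p^k:=-\nabla f(x^k)-As^k$ and $\nu^k:=n(x^{k+1}-x^k)-p^k$. Write $u_{[j]}$ for the coefficient of a vector $u$ along $v_j$. The $\nu^k$ are martingale differences. Every entry of $v_j$ has modulus $n^{-1/2}$, so
\begin{equation}\label{eq:variance}
    \E_k\bigl|\nu^k_{[j]}\bigr|^2=\|p^k\|^2-\bigl|p^k_{[j]}\bigr|^2 .
\end{equation}

We pass to formal generating series, such as $x(z):=\sum_kx^kz^k$. Since $x^0=0$, the iteration reads
\[
    (1-z)x(z)=\frac zn\bigl(p(z)+\nu(z)\bigr),
    \qquad
    (1-z)s(z)=s^0+c(z)Ax(z).
\]
The Hessian of $f$ has eigenvalue $2\alpha n$ on $v_0$ and vanishes on the other modes. Solving for $p$ in each mode gives
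\begin{equation}\label{eq:mode}
    p_{[j]}(z)=-\frac{(As^0)_{[j]}}{1-z}\,W_j(z)+\bigl(W_j(z)-1\bigr)\nu_{[j]}(z),
\end{equation}
where $W_j:=S_{a_j/n}$ for $j\ge1$, and
\[
    W_0(z):=\Bigl(1+\frac{2\alpha z}{1-z}\Bigr)^{-1}=1-\frac{2\alpha z}{1-(1-2\alpha)z},
    \qquad
    \norm{W_0}^2=\frac1{1-\alpha}.
\]
Thus the left-hand side of \eqref{eq:criterion} equals $\sum_{j=0}^{n-1}(1-\norm{W_j}^{-2})$.

Let $W_{j,l}$ be the coefficients of $W_j$, so that $W_{j,0}=1$. The first term on the right of \eqref{eq:mode} is deterministic. Orthogonality of martingale differences and \eqref{eq:variance} therefore give
\begin{equation}\label{eq:renewal}
    \E\bigl|p^k_{[j]}\bigr|^2\ge\sum_{l=1}^kW_{j,l}^2\;\E\Bigl[\|p^{k-l}\|^2-\bigl|p^{k-l}_{[j]}\bigr|^2\Bigr].
\end{equation}

Suppose that $\limsup_K\calG_K(0,0)^{1/K}\le1$. We have
\[
    \calG_K(0,0)=\alpha\,\E(\one^\top\bar x^K)^2,
    \qquad
    \E\|p^k\|^2=n\,\E\bigl(\one^\top x^{k+1}-\one^\top x^k\bigr)^2,
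\]
and $x^k=k\bar x^k-(k-1)\bar x^{k-1}$. Hence, for every $t\in(0,1)$, the sums
\[
    X_j:=\sum_{k\ge0}t^k\,\E\bigl|p^k_{[j]}\bigr|^2,\qquad X:=\sum_{j=0}^{n-1}X_j
\]
are finite. Also $X\ge\|p^0\|^2>0$. Fix $N\ge1$ and put $J_j:=\sum_{l=1}^Nt^lW_{j,l}^2$. By \eqref{eq:renewal},
\[
    X_j\ge J_j(X-X_j),\qquad\text{that is,}\qquad X_j\ge\frac{J_j}{1+J_j}\,X .
\]
Summing over $j$ gives $\sum_jJ_j/(1+J_j)\le1$. Letting $t\uparrow1$ and then $N\to\infty$ yields $\sum_j(1-\norm{W_j}^{-2})\le1$, contrary to \eqref{eq:criterion}.
\end{proof}

\subsection{Divergence of coordinate Condat--V\~u}

Take $a_j=\beta/(n-1)$ for all $j\ge1$. Then $A$ is a multiple of $I-\one\one^\top/n$, and \eqref{eq:example} becomes
\[
    \min_x\ \alpha(x_1+\dots+x_n)^2\quad\text{subject to}\quad x_1=\dots=x_n .
\]
Put $\lambda:=\beta/(n(n-1))$ and $N:=\theta n$. For $c(z)=1+N(1-z)$, we have $S_\lambda(z)=(1-z)^2/Q(z)$, where
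\[
    Q(z):=1+Q_1z+Q_2z^2,\qquad Q_1:=\lambda(N+1)-2,\qquad Q_2:=1-\lambda N .
\]
No factor cancels, since $Q(1)=\lambda>0$. If $Q$ has a zero in the closed unit disk, then $\norm{S_\lambda}=\infty$. In that case $\Gamma(\lambda)=1$ and \eqref{eq:criterion} holds.

Otherwise, the Yule--Walker equations give the first three autocorrelations of the coefficient sequence of $1/Q$:
\[
    (r_0,r_1,r_2)=\frac{\bigl(1+Q_2,\ -Q_1,\ Q_1^2-Q_2(1+Q_2)\bigr)}{(1-Q_2)\bigl((1+Q_2)^2-Q_1^2\bigr)} .
\]
Consequently,
\[
    \norm{S_\lambda}^2=6r_0-8r_1+2r_2
    =\frac{2(3+Q_1-Q_2)}{(1-Q_2)(1-Q_1+Q_2)}
    =\frac{2(2N+1)}{N\bigl(4-\lambda(2N+1)\bigr)} .
\]
Thus $\Gamma(\lambda)=1/(2N+1)+N\lambda/2$, and the left-hand side of \eqref{eq:criterion} is
\[
    \boxed{\alpha+\frac{\theta\beta}2+\frac{n-1}{2\theta n+1}}.
\]
Lemma~\ref{lem:criterion} now proves Theorem~\ref{thm:exact}(iii).

\subsection{Divergence of every extrapolation rule}

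Let $n\ge15$, and suppose that a rule $c$ does not diverge at $(\alpha,\beta)$. Set
\[
    r:=\Bigl\lfloor\frac{n-1}2\Bigr\rfloor,\qquad
    q:=\Bigl\lfloor\frac r4\Bigr\rfloor\ge1,\qquad
    \rho:=\frac\beta{2rn}.
\]
Given $m_1,\dots,m_r\ge0$ with sum $r$, put $a_j=a_{n-j}:=n\rho m_j$ for $1\le j\le r$, and let the remaining $a_j$ be zero. This choice satisfies \eqref{eq:spectrum}. By Lemma~\ref{lem:criterion},
\begin{equation}\label{eq:budget}
    2\sum_{j=1}^r\Gamma(\rho m_j)\le1-\alpha
    \qquad\text{whenever }m_j\ge0\text{ and }\sum_{j=1}^rm_j=r .
\end{equation}

\emph{Each share is small.} For $m\in[0,4]$, give $q$ of the $m_j$ the value $m$, give one more the value $r-qm\ge0$, and set the rest to zero. Then \eqref{eq:budget} yields
\begin{equation}\label{eq:small-share}
    \Gamma(\rho m)\le\frac{1-\alpha}{2q}\le\frac1{2q},\qquad0\le m\le4 .
\end{equation}
In particular, $\norm{S_{\rho m}}<\infty$, so Theorem~\ref{thm:abstract} applies. Since $\Gamma(\lambda)=(1-\Gamma(\lambda))(\norm{S_\lambda}^2-1)$, we obtain
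\begin{equation}\label{eq:average-share}
    \bar\Gamma:=\int\Gamma(\rho m)\,d\mu(m)\ge\Bigl(1-\frac1{2q}\Bigr)\sqrt\rho .
\end{equation}

\emph{Reduction to two eigenvalues.} The law $\mu$ is a mixture of two-point laws with mean one. Explicitly, the pair $m_-<1<m_+$ has mixing measure
\[
    \frac{(m_+-m_-)\,d\mu(m_-)\,d\mu(m_+)}{\int\max\{m-1,0\}\,d\mu(m)} .
\]
Hence there are $0<m_-<1<m_+<4$ and $t\in(0,1)$ such that
\[
    tm_++(1-t)m_-=1,\qquad t\,\Gamma(\rho m_+)+(1-t)\,\Gamma(\rho m_-)\ge\bar\Gamma .
\]

\emph{Rounding.} Write $tr=l+\zeta$, with $l$ an integer and $0\le\zeta<1$. Give $l$ of the $m_j$ the value $m_+$, give $r-1-l$ of them the value $m_-$, and give the last one the value $\zeta m_++(1-\zeta)m_-$. These numbers add up to $r$. We drop the share of the last one and use \eqref{eq:budget} and \eqref{eq:small-share}:
\[
    1-\alpha\ge2r\bar\Gamma-2\bigl(\zeta\,\Gamma(\rho m_+)+(1-\zeta)\,\Gamma(\rho m_-)\bigr)
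    \ge2r\bar\Gamma-\frac{1-\alpha}q .
\]
Since $2r\sqrt\rho=\sqrt{2r\beta/n}$, inequality \eqref{eq:average-share} gives
\[
    1-\alpha\ge\Bigl(1-\frac3{2(q+1)}\Bigr)\sqrt{\frac{2r}n}\,\sqrt\beta .
\]
Finally, $q+1=\lceil n/8\rceil\ge n/8$ and $\sqrt{2r/n}\ge2r/n\ge1-2/n$. Therefore
\[
    1-\alpha\ge\Bigl(1-\frac{12}n\Bigr)\Bigl(1-\frac2n\Bigr)\sqrt\beta\ge\Bigl(1-\frac{14}n\Bigr)\sqrt\beta .
\]
This is the contrapositive of Theorem~\ref{thm:frontier}(ii), whose proof is now complete.

\section{Conclusion}\label{sec:conclusion}

The unhalved regions of Dai and Yan do not carry over to linearly extrapolated coordinate methods with blockwise constants. With the standard extrapolation, the primal limit drops from $2$ to $(2n+4)/(2n+1)$, however small the dual stepsize is. Stronger extrapolation restores every primal stepsize below $2/L_i$, at the price of the product bound $\beta\le(1-\alpha)^2$. No time-invariant, absolutely summable extrapolation rule improves this bound by more than a factor $1+O(1/n)$.

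The lower bounds concern the expected gap and do not assert almost sure divergence. They also leave out time-varying rules, primal momentum, and dual steps that use gradient values or products with $AA^\top$, as the deterministic PD3O and PAPC steps do. It remains open whether such corrections can yield a separated stepsize region with blockwise constants while keeping the cost of a single block update.

\end{document}
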